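# Noncomputable Least Multipliers in Multiobjective Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Luc's vector-valued Lagrangian, whose multipliers are monotone sublinear functions, for the Pareto order and the Euclidean norms. For a continuous convex problem on a compact set, Slater's condition yields a single multiplier which reproduces the whole set of optimal values, and among such multipliers there is one of least norm. We construct a multiobjective second-order cone program with rational data for which no least multiplier is computable or semialgebraic. For a sequence of such programs of fixed size, it is undecidable whether the least norm equals one. We also show that the example is sharp. For rational problems of this kind, nearly least multipliers can always be computed, and least multipliers can be computed when the data are polyhedral.

**Key Words.** Lagrangian functions, sublinear multipliers, exact penalties, Pareto order, second-order cone programming, computability.

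## 1. Introduction

Let $X$ be a compact convex subset of $R^n$, and let $f:X\to R^k$ and $g:X\to R^m$ be continuous functions with convex components. Vectors are compared coordinatewise. We consider the following problem, denoted by Problem P:

$$\min f(x),\qquad \text{s.t. } x\in X,\quad g(x)\le 0,$$

where the minimum is taken in the sense of Pareto.

Vector-valued Lagrangians for this problem were studied by Tanino and Sawaragi (Ref. 1) with vector multipliers, and by Bitran (Ref. 2) and Corley (Ref. 3) with matrix multipliers. Luc (Ref. 4) admitted as a multiplier any monotone sublinear function $s:R^m\to R^k$, and he introduced a norm for these functions. His Theorem 3.2 gives, under Slater's condition, a multiplier for each proper solution.

With function multipliers, this theorem can be improved twice. First, one multiplier serves all the solutions at once; we call it exact. This is a form of the exact penalty principle (Huang, Teo, and Yang, Ref. 5; Ye, Ref. 6; see Ref. 7 for set-valued multipliers). Second, there is an exact multiplier of least norm. It is the counterpart of the shortest Lagrange multiplier, and of the least exact penalty parameter (Ref. 8), in scalar programming. One would like a third improvement, namely a formula or an algorithm for a least multiplier, at any rate for simple data.

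We show that the third improvement is impossible. There is a problem with linear $f$ and $g$, satisfying Slater's condition, in which $X$ is given by linear and second-order cone inequalities with rational coefficients, and for which no least multiplier is computable (Theorem 6.1). Norms are Euclidean. The dimensions are fixed but large, and we do not try to reduce them.

Noncomputable optimizers and noncomputable Hahn–Banach extensions are known when the data are general computable functions or spaces (Specker, Ref. 9; Metakides, Nerode, and Shore, Ref. 10). Lee, Boche, and Kutyniok (Ref. 11) show that the map from real data to an optimizer can be noncomputable. Our example is a single convex problem, described by finitely many rational numbers, whose solution set is semialgebraic. We know of no earlier example of this kind for Lagrange multipliers or exact penalties.

Three devices in the proof are borrowed. The use of inseparable sets is customary in computable analysis (Ref. 10). The representation of polynomial values by products of matrices comes from automata theory (Ref. 12). Placing integers on a parabola, so that convex combinations do not confuse them, was used by Monniaux for polyhedral invariants of programs (Ref. 13; see also Ref. 14). Our contribution is to make exactness and the norm bound enforce an infinite computation, although the components of a multiplier are required only to be separately monotone and sublinear.

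Section 3 contains the positive results. In Section 4, we encode two sets of integers by convex cones. In Section 5, we express the relations between these cones by inequalities for three sublinear functions. Section 6 gives the example and shows that no rational problem has harder least multipliers.

## 2. Preliminaries

We write $e$ for a vector of ones, $z^+$ for the coordinatewise positive part of $z$, and $\min A$ for the set of Pareto minimal points of $A$. Put

$$X_0=\{x\in X: g(x)\le 0\},\qquad G=f(X_0)+R^k_+ .$$

The set $G$ is closed. Slater's condition means that all components of $g(\bar x)$ are negative for some $\bar x\in X$.

As in Ref. 4, let $Y^+$ be the cone of functions $s:R^m\to R^k$ whose components are sublinear and monotone (nondecreasing). For $s\in Y^+$, the norm and the dual function are

$$\|s\|=\max_{\|z\|\le 1}\|s(z)\|,\qquad D(s)=\min\{f(x)+s(g(x)):x\in X\}.$$

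**Definition 2.1.** A function $s\in Y^+$ is an exact multiplier if $D(s)=\min f(X_0)$. The infimum of the norms of the exact multipliers is denoted by $\rho$. An exact multiplier of norm $\rho$ is a least multiplier.

If $s$ is exact, then $(x,s)$ is a saddle point of the Lagrangian for every solution $x$ of Problem P, by Proposition 4.2 and Theorem 4.1 of Ref. 4.

**Lemma 2.1.** A function $s\in Y^+$ is exact if and only if

$$f(x)+s(g(x))\in G,\qquad\text{for all } x\in X. \tag{1}$$

**Proof.** Let $A$ be the compact set of the points $f(x)+s(g(x))$. Every point of $A$ lies above a minimal one, so exactness implies (1). Since $s(g(x))\le0$ on $X_0$, we always have $G\subset A+R^k_+$. Hence (1) gives $A+R^k_+=G$, and so $\min A=\min G=\min f(X_0)$. □

**Definition 2.2.** Problem P is rational if $f$ and $g$ are linear with rational coefficients, $X$ is given by finitely many polynomial inequalities with rational coefficients, and Slater's condition holds.

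**Definition 2.3.** A function $s\in Y^+$ is computable if some algorithm, given a rational vector $z$ and a rational $\delta>0$, returns a rational vector within $\delta$ of $s(z)$.

Fix a standard numbering $1,2,\dots$ of the programs without input, in which program 1 never halts. For $i=0,1$, let $H_i$ be the set of numbers of the programs which halt with output $i$. A set of integers is called separating if it contains $H_0$ and is disjoint from $H_1$. We use four known facts.

(A) The sets $H_0,H_1$ are disjoint and recursively enumerable, and no separating set is decidable (Ref. 15). In particular, $H_0$ is undecidable.

(B) If $H$ is a recursively enumerable set of positive integers, there is a polynomial $\pi$ with integer coefficients such that $\nu\in H$ exactly when $\pi$ has a zero $\xi$ in nonnegative integers with $\xi_1+1=\nu$ (Davis, Putnam, Robinson, and Matiyasevich; see Ref. 16).

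(C) First-order statements about the ordered field of real numbers, with algebraic coefficients, are decidable. A nonempty set defined by such a formula contains a point with algebraic coordinates, and such a point can be found (Tarski; see Ref. 17).

(D) If $W$ is a closed convex cone in a Euclidean space and $W^\circ$ is its polar, then

$$\max\{\langle\zeta,z\rangle:\zeta\in W,\ \|\zeta\|\le1\}=\operatorname{dist}(z,W^\circ),$$

$$\operatorname{dist}(z,W)^2+\operatorname{dist}(z,W^\circ)^2=\|z\|^2 .$$

The function $\operatorname{dist}(z,W)^2$ is convex and differentiable, and its gradient has norm at most $2\|z\|$ (Moreau; see Ref. 18, Section 31).

**Lemma 2.2.** Let $\Theta:R^m\to R_+$ be convex, differentiable, and positively homogeneous of degree two. Put

$$h(z)=\inf\{\Theta(z')^{1/2}:z'\ge z\}.$$

Then $h$ is monotone and sublinear, and $0\le h(z)\le\Theta(z^+)^{1/2}$. Every monotone minorant of $\Theta^{1/2}$ is a minorant of $h$. If $\nabla\Theta(z)\ge0$, then $h(z)=\Theta(z)^{1/2}$.

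**Proof.** The function $\Theta^{1/2}$ is the gauge of the convex set $\{\Theta\le1\}$, so it is sublinear. All the assertions but the last now follow from the definition of $h$. If $\nabla\Theta(z)\ge0$, convexity gives $\Theta(z')\ge\Theta(z)$ for $z'\ge z$. □

## 3. Exact Multipliers

The first part of the next proof is the usual exact penalty argument.

**Theorem 3.1.** Under Slater's condition, Problem P has a least multiplier.

**Proof.** Let $g(\bar x)\le-\alpha e$, with $\alpha>0$, and choose $\kappa\ge0$ such that $f(\bar x)-f(x)\le\kappa e$ on $X$. For $x\in X$, put

$$t=\|g(x)^+\|/\alpha,\qquad x'=(x+t\bar x)/(1+t).$$

By convexity, $x'\in X_0$ and

$$f(x')\le f(x)+t\,(f(\bar x)-f(x'))\le f(x)+t\kappa e .$$

So $s(z)=(\kappa/\alpha)\|z^+\|e$ is exact.

Each component of a function $s\in Y^+$ has Lipschitz constant at most $\|s\|$. By the Arzelà–Ascoli theorem, a minimizing sequence of exact multipliers has a subsequence converging uniformly on bounded sets. The limit is in $Y^+$ and satisfies (1). □

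**Theorem 3.2.** There are algorithms for the following tasks.

(i) Given a rational problem and a rational $\delta>0$, find a piecewise linear exact multiplier, with rational coefficients, of norm at most $\rho+\delta$.

(ii) Given a rational problem in which $X$ is defined by linear inequalities, find a piecewise linear least multiplier with algebraic coefficients.

**Proof.** Let $s$ be a least multiplier. Its components are the support functions of compact convex sets $B_1,\dots,B_k\subset R^m_+$, which lie in the ball of radius $\rho$.

(i) Divide $R^m_+$ into closed cubes of rational side $\eta\le\delta/\sqrt{mk}$. Call a multiplier a grid function if each component is the support function of a finite union of these cubes. Replacing each $B_i$ by the union of the cubes which meet it, we obtain a grid function $s'\ge s$ with $\|s'\|\le\rho+\delta$. It is exact, by (1).

By (C), we can test grid functions for exactness and compare their norms. Enumerate them until an exact one is found. Only finitely many grid functions have a smaller norm, and they can be listed. Thus, we can select an exact one whose norm is smallest.

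(ii) Write

$$G=\{y:\langle\mu_j,y\rangle\ge c_j,\ j=1,\dots,J\},\qquad \mu_j\ge0 .$$

The vector $s(z)$ is the greatest of the vectors $\Lambda z$, where $\Lambda$ runs over the matrices whose $i$th row is in $B_i$ for every $i$. By (1) and the minimax theorem (Ref. 18, Corollary 37.3.2), for each $j$ there is such a matrix $\Lambda_j$ with

$$\langle\mu_j,f(x)+\Lambda_jg(x)\rangle\ge c_j,\qquad\text{for all }x\in X.$$

Therefore, the coordinatewise maximum $s'(z)=\max(0,\Lambda_1z,\dots,\Lambda_Jz)$ is exact. As $0\le s'(z)\le s(z)^+$, it is a least multiplier. The tuples of $J$ nonnegative matrices giving an exact multiplier of this form with smallest norm are described by a first-order formula, and (C) finds one of them. □

## 4. Invariant Cones

Take polynomials $\pi_0,\pi_1$ as in (B) for $H_0,H_1$, in the same variables $\xi=(\xi_1,\dots,\xi_q)$. Let $\operatorname{mon}(\xi)\in R^J$ list the monomials of degree at most $2\max(1,\deg\pi_0,\deg\pi_1)$, including the constant 1. Put

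$$F=R^J\times R^4,\qquad E=F\times F .$$

The two factors of $E$ are numbered 0 and 1. For $a\in E$, let $c^i(a)$ be the $R^4$ part of the $i$th factor.

We define injective linear maps $A_0,\dots,A_{q+2}$ with integer matrices. The map $A_0$ is the identity of $E$. For $1\le j\le q$, the map $A_j$ acts on both factors by

$$(\operatorname{mon}(\xi),c)\mapsto(\operatorname{mon}(\xi_1,\dots,\xi_j+1,\dots,\xi_q),c).$$

The map $A_{q+1}$ acts on the $i$th factor by

$$(\operatorname{mon}(\xi),c)\mapsto\big(\operatorname{mon}(\xi),\ c+(1,\ \xi_1+1,\ (\xi_1+1)^2,\ \pi_i(\xi)^2)\big).$$

These rules define linear maps, because each polynomial on the right is a linear combination of the listed monomials. They fix every point of the subspace

$$E'=\{((0,c),(0,c)):c\in R^4\}.$$

The last map $A_{q+2}$ is defined only on $E'$, where it replaces $c=(c_0,c_1,c_2,c_3)$ by

$$Tc=4(c_0,\ c_1-c_0,\ c_2-2c_1+c_0,\ c_3).$$

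Let $b^i$ and $d^i_\nu$ be the vectors of $E$ whose $i$th factors are $(\operatorname{mon}(0),0)$ and $(0,(1,\nu,\nu^2,0))$, respectively, and whose other factors vanish. Note that $b^i$ is a coordinate vector. For integers $\nu\ge1$, put

$$\beta_\nu(c)=(1-\nu^2)c_0+2\nu c_1-c_2-c_3 .$$

Direct calculation gives

$$\beta_\nu(1,t,t^2,t')=1-(t-\nu)^2-t',\qquad \beta_\nu(Tc)=4\beta_{\nu+1}(c). \tag{2}$$

**Definition 4.1.** The closed convex cone $K\subset E$ consists of the vectors $a$ such that

$$\beta_\nu(c^i(Aa))\le0$$

for $i=0,1$, all $\nu\notin H_i$, and all finite products $A$ of $A_1,\dots,A_{q+1}$, including the identity.

**Lemma 4.1.** The vectors $b^0,b^1$ belong to $K$. There is a constant $\kappa$ such that, for every $j$ and every $a$ in the domain of $A_j$,

$$\operatorname{dist}(A_ja,K)\le\kappa\operatorname{dist}(a,K). \tag{3}$$

**Proof.** For a product $A$ as above, $c^{1-i}(Ab^i)=0$, and $c^i(Ab^i)$ is a sum of vectors $(1,t,t^2,\pi_i(\xi)^2)$, with $\xi$ a nonnegative integer vector and $t=\xi_1+1$. If $\nu\notin H_i$, the integers $t-\nu$ and $\pi_i(\xi)$ do not both vanish. By (2), $\beta_\nu$ is nonpositive on each summand. Thus, $b^i\in K$.

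For $j\le q+1$, we have $A_jK\subset K$, which gives (3). For $j=q+2$, let

$$a=((0,c),(0,c)),\qquad t=\operatorname{dist}(a,K).$$

Every $\nu$ lies outside at least one of $H_0,H_1$, and $\|\beta_\nu\|\le3\nu^2$. Hence, $\beta_\nu(c)\le3\nu^2t$ for all $\nu\ge1$. Since $\beta_\nu(1,0,1,0)=-\nu^2$, all the forms $\beta_\nu$ are nonpositive at

$$c'=c+3t(1,0,1,0).$$

By (2), they are also nonpositive at $Tc'$. The products $A$ fix $E'$ pointwise, so $((0,Tc'),(0,Tc'))\in K$. The distance from this point to $A_{q+2}a$ is a constant multiple of $t$. □

We now identify $E\times E$ with the constraint space. Put $m=2\dim E$. Recall that, if an ellipse with rational coefficients has a rational point, then its rational points are dense. We may therefore choose rational numbers $\alpha>\omega>0$ with

$$\alpha^2+(m-1)\omega^2=1 .$$

Let $p_l\in R^m$ have $l$th coordinate $\alpha$ and all other coordinates $\omega$. The vectors $p_1,\dots,p_m$ are unit vectors and form a basis. Denote by $[a,a']$ the vector whose coordinates in this basis are $(a,a')\in E\times E$.

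Let $C$ be the convex cone generated by the $p_l$. The triangle inequality gives

$$z\ge\omega\|z\|e,\qquad\text{for } z\in C. \tag{4}$$

For $j=0,\dots,q+2$, define the rational polyhedral cone

$$W_j=C\cap\{[a,A_ja]:a\text{ in the domain of }A_j\}.$$

Since $A_j$ is injective, $W_j$ contains none of the $p_l$.

Let $I$ be the set of indices $l$ for which $p_l$ is $[b^0,0]$, or $[b^1,0]$, or of the form $[0,a']$. Let $I'$ be the set of those for which $p_l$ has the form $[a,0]$. Every index is in $I\cup I'$. Finally, put $z^i_\nu=[d^i_\nu,d^i_\nu]$.

**Lemma 4.2.** Let $U,V\subset R^m$ be closed convex cones such that $p_l\in U$ for $l\in I$, $p_l\in V$ for $l\in I'$, and

$$V\cap W_0\subset U,\qquad U\cap W_j\subset V,\quad j=1,\dots,q+2. \tag{5}$$

Then the following statements hold:

(i) if $\nu\in H_i$, then $z^i_\nu\in U$;

(ii) if $z^0_\nu\in U$ and $z^1_\nu\in U$ for some $\nu$, then $z^0_1+z^1_1\in U$.

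**Proof.** The set $Z=\{a\ge0:[a,a]\in U\}$ is a closed convex cone containing $b^0$ and $b^1$. Suppose that $a\in Z$, $j\ge1$, and $a'=A_ja\ge a$. Then,

$$[a,a']=[a,a]+[0,a'-a]\in U\cap W_j\subset V,$$

$$[a',a']=[a,a']+[a'-a,0]\in V\cap W_0\subset U.$$

Thus, $a'\in Z$.

(i) Take a zero $\xi$ of $\pi_i$ as in (B). Starting from $b^i$, apply $A_j$ exactly $\xi_j$ times, for $j=1,\dots,q$, and then apply $A_{q+1}$ exactly $r$ times. No step decreases a coordinate. Hence, $Z$ contains the vector with $i$th factor $(\operatorname{mon}(\xi),r(1,\nu,\nu^2,0))$ and other factor zero. Dividing by $r$ and letting $r\to\infty$, we obtain $d^i_\nu\in Z$.

(ii) Put $d_\nu=d^0_\nu+d^1_\nu$; this vector is in $Z\cap E'$. For $\nu\ge2$,

$$A_{q+2}d_\nu=4d_{\nu-1}\ge d_\nu .$$

By induction, $d_1\in Z$. □

## 5. Sublinear Functions

We shall write down finitely many inequalities which force (5) on two cones associated with a function $\sigma:R^m\to R^3$. The main work is to show that these inequalities have a solution.

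For each $l$, choose a linear form $\ell_l$ of norm one which is positive at $p_l$ and nonpositive at the other basis vectors and on all the $W_j$. This is possible because the $W_j$ are closed subcones of $C$ which miss the vertex $p_l$ of the simplex $\operatorname{conv}\{p_1,\dots,p_m\}$. Put

$$U_0=\{[a,a']:a\in K\},\qquad V_0=\{[a,a']:a'\in K\}.$$

For parameters $t_l\in[0,1]$, which will serve only to make the data rational, define

$$\Phi(z)=m^{-2}\Big(\operatorname{dist}(z,U_0)^2+\sum_{l\notin I}t_l\,(\ell_l(z)^+)^2\Big),$$

$$\Psi(z)=m^{-2}\Big(\operatorname{dist}(z,V_0)^2+\sum_{l\notin I'}t_l\,(\ell_l(z)^+)^2\Big).$$

Each expression combines at most $m$ squared distances to closed convex cones. By (D), $\Phi$ is differentiable, $\|\nabla\Phi(z)\|\le2\|z\|$, and both $\Phi(z)$ and $\|z\|^2-\Phi(z)$ are nonnegative and convex. Moreover, $\Phi^{1/2}$ is 1-Lipschitz. The same holds for $\Psi$. Since $0,b^0,b^1\in K$,

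$$\Phi(p_l)=0\quad(l\in I),\qquad \Psi(p_l)=0\quad(l\in I'). \tag{6}$$

**Lemma 5.1.** There is a constant $\kappa_1$, independent of the $t_l$, such that, for all $z\in R^m$,

$$\Psi(z)\le\kappa_1\big(\Phi(z)+\operatorname{dist}(z,W_j)^2\big),\qquad j=1,\dots,q+2,$$

$$\Phi(z)\le\kappa_1\big(\Psi(z)+\operatorname{dist}(z,W_0)^2\big).$$

**Proof.** The distances from $[a,a']$ to $U_0$ and $V_0$ agree, up to constant factors, with the distances from $a$ and $a'$ to $K$. On $W_j$, the terms containing the $t_l$ vanish. Hence, (3) gives $\Psi^{1/2}\le\kappa'\Phi^{1/2}$ on $W_j$, for some constant $\kappa'$. Comparing $z$ with its nearest point in $W_j$, we get

$$\Psi(z)^{1/2}\le\kappa'\Phi(z)^{1/2}+(1+\kappa')\operatorname{dist}(z,W_j).$$

This proves the first inequality. On $W_0$ we have $a=a'$, so the same argument applies with $\Phi$ and $\Psi$ interchanged. □

Put $\tau(z)=\langle e,z\rangle$. For $\varepsilon>0$ with $\theta:=1-(2m+2)\varepsilon^2\ge1/2$, define

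$$\Theta_2=\varepsilon^2(\tau^2+\Phi),\qquad \Theta_3=\varepsilon^2(\tau^2+\Psi),\qquad \Theta_1(z)=\|z\|^2-\Theta_2(z)-\Theta_3(z).$$

The identity

$$\Theta_1=\theta\|z\|^2+\varepsilon^2\big[2(m\|z\|^2-\tau^2)+(\|z\|^2-\Phi)+(\|z\|^2-\Psi)\big]$$

shows that $\Theta_1$ is convex and $\Theta_1(z)\ge\theta\|z\|^2$. Lemma 2.2 turns $\Theta_1,\Theta_2,\Theta_3$ into the components of a monotone sublinear function $\bar\sigma:R^m\to R^3$. By the same lemma,

$$\|\bar\sigma(z)\|\le\|z^+\|,\qquad \bar\sigma_1(z)\ge\theta^{1/2}\|z^+\|,\qquad \bar\sigma_2\ge\varepsilon\tau,\qquad\bar\sigma_3\ge\varepsilon\tau. \tag{7}$$

We also use the scalar product

$$\langle\zeta,z\rangle_\varepsilon=\langle\zeta,z\rangle-2\varepsilon^2\tau(\zeta)\tau(z).$$

Its norm satisfies $\theta\|z\|^2\le\|z\|_\varepsilon^2\le\|z\|^2$. Put

$$h_j(z)=\max\{\langle\zeta,z\rangle_\varepsilon:\zeta\in W_j,\ \|\zeta\|_\varepsilon\le1\}.$$

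Note that $h_j(z)=\|z\|_\varepsilon$ for $z\in W_j$.

**Lemma 5.2.** If $\varepsilon$ is small enough, independently of the $t_l$, then the functions $h_j$ are monotone, $\bar\sigma_i=\Theta_i^{1/2}$ on $C$ for $i=1,2,3$, and the following inequalities hold on $R^m$:

$$\bar\sigma_1+\bar\sigma_3\ge\varepsilon\tau+h_0,\qquad \bar\sigma_1+\bar\sigma_2\ge\varepsilon\tau+h_j,\quad j\ge1. \tag{8}$$

**Proof.** Let

$$\Omega=\{z:z\ge(\omega/2)\|z\|e\}.$$

By (4), $C\subset\Omega$. On $\Omega$, we have $\tau(z)\ge\|z\|$, so that $\nabla\Theta_2\ge0$ and $\nabla\Theta_3\ge0$. We also have there

$$\nabla\Theta_1(z)\ge\big(\omega-4\varepsilon^2(\sqrt m+1)\big)\|z\|e\ge0,$$

for small $\varepsilon$. Hence, $\bar\sigma_i=\Theta_i^{1/2}$ on $\Omega$. By (4), for small $\varepsilon$,

$$0\le\zeta-2\varepsilon^2\tau(\zeta)e\le\zeta,\qquad\text{for }\zeta\in C. \tag{9}$$

Thus, the $h_j$ are monotone. For (8), there are two cases.

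*Case (a): $z\notin\Omega$.* Either $z^+=0$ or $z^+\notin\Omega$. A unit vector in $C$ and a unit vector outside $\Omega$ differ by at least $\omega/2$ in some coordinate, so their scalar product is at most $\gamma=1-\omega^2/8$. For $\zeta\in W_j$ with $\|\zeta\|_\varepsilon\le1$, relation (9) gives

$$\langle\zeta,z\rangle_\varepsilon\le\langle\zeta,z^+\rangle\le\gamma\,\theta^{-1/2}\|z^+\|.$$

For small $\varepsilon$, we have $\theta\ge\gamma$. Then $h_j(z)\le\theta^{1/2}\|z^+\|$, and (8) follows from (7).

*Case (b): $z\in\Omega$.* We may assume that $\|z\|=1$. From the definitions and from (D), applied to the new scalar product, we have

$$\|z\|_\varepsilon^2-\bar\sigma_1(z)^2=\varepsilon^2(\Phi(z)+\Psi(z)),$$

$$\bar\sigma_2(z)^2-\varepsilon^2\tau(z)^2=\varepsilon^2\Phi(z),$$

$$\|z\|_\varepsilon^2-h_j(z)^2\ge\tfrac12\operatorname{dist}(z,W_j)^2 .$$

Factor the three differences of squares, and use the bounds

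$$\|z\|_\varepsilon+\bar\sigma_1(z)\ge1,\qquad \bar\sigma_2(z)+\varepsilon\tau(z)\le3\varepsilon\sqrt m,\qquad \|z\|_\varepsilon+h_j(z)\le2 .$$

At the point $z$, this yields

$$\bar\sigma_1+\bar\sigma_2-\varepsilon\tau-h_j\ \ge\ \frac{\varepsilon\Phi}{3\sqrt m}+\frac14\operatorname{dist}(z,W_j)^2-\varepsilon^2(\Phi+\Psi).$$

By Lemma 5.1, the right side is nonnegative for $j\ge1$, as soon as

$$3\sqrt m\,(1+\kappa_1)\varepsilon\le1,\qquad 4\kappa_1\varepsilon^2\le1.$$

For $j=0$, interchange $(\bar\sigma_2,\Phi)$ and $(\bar\sigma_3,\Psi)$. □

**Lemma 5.3.** A rational $\varepsilon$ as in Lemma 5.2, and the parameters $t_l$, can be chosen so that the vectors $\mu_l=\bar\sigma(p_l)$ are rational. They are unit vectors with positive coordinates, and

$$\langle\mu_l,\bar\sigma(z)\rangle\ge\langle p_l,z\rangle,\qquad\text{for all } z\in R^m. \tag{10}$$

**Proof.** Since $p_l\in C$, the coordinates of $\mu_l$ are the positive numbers $\Theta_i(p_l)^{1/2}$, and $\|\mu_l\|=1$. The number $\eta=\varepsilon\tau(p_l)$ does not depend on $l$. The ellipse $r^2+2\eta^2=1$ has rational points near $(1,0)$, so we can choose a small rational $\varepsilon$ for which $r=(1-2\eta^2)^{1/2}$ is rational.

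For $l\in I\cap I'$, relation (6) gives $\mu_l=(r,\eta,\eta)$. For $l\notin I'$, the second coordinate of $\mu_l$ is $\eta$. The other two depend on no parameter except $t_l$. As $t_l$ varies, they describe a nondegenerate arc of the circle with center zero through $(r,\eta)$. Choose $t_l$ so that they are rational. The case $l\notin I$ is symmetric.

The sublinear function $\langle\mu_l,\bar\sigma(z)\rangle$ is at most $\|z\|$, with equality at $p_l$. Any of its subgradients at $p_l$ is therefore a subgradient of the norm there, and so equals $p_l$. This proves (10). □

From now on, $\varepsilon$ and the $t_l$ are fixed.

**Lemma 5.4.** Given $\nu\ge1$, one can compute a linear form $\lambda_\nu$ with nonnegative rational coefficients such that:

(i) $\lambda_\nu>\varepsilon\tau$ at the points $z^0_\nu$ and $z^0_\nu+z^1_\nu$;

(ii) if $\nu\notin H_0$, then $\lambda_\nu\le\bar\sigma_2$ on $R^m$.

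**Proof.** Let $\ell$ be a positive rational multiple, of norm at most one, of the form $[a,a']\mapsto\beta_\nu(c^0(a))$. By (2), it is positive at both points in (i). Put

$$\lambda_\nu=\varepsilon\,(u\tau+v\ell/m),$$

where $u\ge v>0$ are rational and $u^2+v^2=1$. The coefficients of $\lambda_\nu$ are nonnegative. Since $1-u\le v^2$, statement (i) holds for small $v$, and a suitable pair $(u,v)$ can be found by search.

If $\nu\notin H_0$, then $\ell\le0$ on $U_0$, whence $\Phi\ge(\ell^+/m)^2$. The Cauchy–Schwarz inequality gives $\lambda_\nu\le\Theta_2^{1/2}$. Now apply Lemma 2.2. □

**Definition 5.1.** The cone $Q_\nu$ consists of the pairs $(y,z)\in R^3\times R^m$ satisfying

$$\langle\mu_l,y\rangle\ge\langle p_l,z\rangle,\qquad l=1,\dots,m, \tag{11}$$

$$y_2\ge\varepsilon\tau(z),\qquad y_3\ge\varepsilon\tau(z), \tag{12}$$

$$y_1+y_3\ge\varepsilon\tau(z)+h_0(z),\qquad y_1+y_2\ge\varepsilon\tau(z)+h_j(z),\quad j\ge1, \tag{13}$$

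$$y_2\ge\lambda_1(z),\qquad y_2\ge\lambda_\nu(z). \tag{14}$$

A monotone sublinear function $\sigma:R^m\to R^3$ is $\nu$-admissible if $\|\sigma\|\le1$ and $(\sigma(z),z)\in Q_\nu$ for all $z$.

The cone $Q_\nu$ is closed and convex, and $(e,0)$ is an interior point. Since the right sides above are monotone in $z$,

$$(y,z)\in Q_\nu,\ \ y'\ge y,\ \ z'\le z\quad\Longrightarrow\quad(y',z')\in Q_\nu . \tag{15}$$

**Proposition 5.1.** A $\nu$-admissible function exists if and only if $\nu\notin H_0$. From any procedure which approximates a $\nu$-admissible function at rational points to any required accuracy, one can decide membership in some separating set.

**Proof.** Recall that $1\notin H_0$. If $\nu\notin H_0$, then $\bar\sigma$ is $\nu$-admissible, by (7), (8), (10), and Lemma 5.4.

Conversely, let $\sigma$ be $\nu$-admissible. We check that Lemma 4.2 applies to the closed convex cones

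$$U=\{z:\sigma_2(z)\le\varepsilon\tau(z)\},\qquad V=\{z:\sigma_3(z)\le\varepsilon\tau(z)\}.$$

By (11), $\langle\mu_l,\sigma(p_l)\rangle\ge1$. As $\|\sigma(p_l)\|\le1=\|\mu_l\|$, it follows that $\sigma(p_l)=\mu_l$. By (6), $p_l\in U$ for $l\in I$, and $p_l\in V$ for $l\in I'$.

Let $z\in U\cap W_j$, with $j\ge1$. Relations (12) and (13) give $\sigma_2(z)=\varepsilon\tau(z)$ and $\sigma_1(z)\ge\|z\|_\varepsilon$. Therefore,

$$\sigma_3(z)^2\le\|z\|^2-\|z\|_\varepsilon^2-\varepsilon^2\tau(z)^2=\varepsilon^2\tau(z)^2 .$$

Since $\tau(z)\ge0$, we obtain $z\in V$. In the same way, $V\cap W_0\subset U$. Thus, (5) holds.

By (14) and Lemma 5.4, neither $z^0_\nu$ nor $z^0_1+z^1_1$ belongs to $U$. Lemma 4.2(i) now shows that $\nu\notin H_0$. Lemma 4.2(ii) shows that, for every integer $r\ge1$, at least one of the numbers

$$\Delta_i(r)=\sigma_2(z^i_r)-\varepsilon\tau(z^i_r),\qquad i=0,1,$$

is positive. Approximate both, more and more accurately, until one is seen to be positive. Accept $r$ if $\Delta_1(r)$ is seen to be positive at that stage, and reject $r$ otherwise. By Lemma 4.2(i), $\Delta_i(r)\le0$ for $r\in H_i$. Hence, the accepted integers form a separating set. □

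## 6. Least Multipliers

We define Problem $\mathrm P_\nu$ as follows. The variable is

$$x=(y,t,w,z)\in R^3\times R\times R^m\times R^m .$$

There are $k=m+4$ objectives and $m$ constraints, given by

$$f(x)=(y,t,-w),\qquad g(x)=z .$$

The compact convex set $X$ is defined by

$$(y+te,\ w-z)\in Q_\nu, \tag{16}$$

$$\langle\mu_1,y\rangle+\langle p_1,z\rangle\ge-1, \tag{17}$$

$$\|y\|_\infty+\|z\|_1\le3,\qquad |t|\le3,\qquad\|w\|_\infty\le3. \tag{18}$$

For small $\delta>0$, the point $(0,1,0,-\delta e)$ is in $X$. Thus, Slater's condition holds.

Apart from (13), all these conditions amount to rational linear inequalities. By (D), an inequality $h_j(\zeta)\le r$ holds exactly when

$$\|\zeta-\zeta_j\|_\varepsilon\le r,\qquad\text{for some }\zeta_j\in W_j^\circ .$$

Here the polar is taken for $\langle\cdot,\cdot\rangle_\varepsilon$, and it is a rational polyhedral cone. The positive definite rational form $\|\cdot\|_\varepsilon^2$ is a sum of squares of rational linear forms. We may adjoin the $\zeta_j$ to the variables: they remain bounded, and the set of pairs $(f(x),g(x))$ does not change. In this way, Problem $\mathrm P_\nu$ becomes a rational problem described by linear and second-order cone inequalities.

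Only the last inequality in (14) depends on $\nu$. All the other data form one fixed finite list of rational numbers. Hence, some algorithm writes down Problem $\mathrm P_\nu$ when given $\nu$.

**Lemma 6.1.** Every exact multiplier of Problem $\mathrm P_\nu$ has norm at least one. Those of norm one are precisely the functions $s=(\sigma,0)$, with $\sigma$ a $\nu$-admissible function.

**Proof.** Let $\sigma$ be $\nu$-admissible, and let $x=(y,t,w,z)\in X$. Put

$$x'=(y+\sigma(z),\ t,\ w,\ 0).$$

This point satisfies (16), because the convex cone $Q_\nu$ contains $(\sigma(z),z)$. It satisfies (17) by (11), and (18) because $\|\sigma(z)\|_\infty\le\|z\|_1$. Thus, $x'\in X_0$, and $f(x')=f(x)+(\sigma(z),0)$. By Lemma 2.1, $(\sigma,0)$ is exact.

Conversely, let $s=(\sigma,s')$ be exact, where $\sigma$ consists of the first three components. By (17), the first three coordinates $y$ of any point of $G$ satisfy $\langle\mu_1,y\rangle\ge-1$. For small $\delta>0$, the point

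$$(-(1+\delta)\mu_1,\ 3,\ 0,\ \delta p_1)$$

is in $X$. Applying (1) to it, we obtain $\langle\mu_1,\sigma(p_1)\rangle\ge1$. Hence, $\|s\|\ge1$.

Suppose that $\|s\|=1$. Then $s'(p_1)=0$. Every $z$ lies below a positive multiple of $p_1$, so $s'(z)\le0$, by monotonicity. Since $s'(z)+s'(-z)\ge0$, we conclude that $s'=0$.

For $z$ near zero, the point $(0,0,z,z)$ is in $X$. By (1), there is $(y',t',w',z')\in X_0$ such that

$$y'\le\sigma(z),\qquad t'\le0,\qquad w'\ge z .$$

As $z'\le0$, we have $y'+t'e\le\sigma(z)$ and $w'-z'\ge z$. Relations (15) and (16) give $(\sigma(z),z)\in Q_\nu$. By homogeneity, this holds for all $z$. □

**Theorem 6.1.** For the rational second-order cone problems $\mathrm P_\nu$, with the Pareto order and the Euclidean norms, the following statements hold.

(i) Problem $\mathrm P_1$ has $\rho=1$, and none of its least multipliers is computable. More precisely, any procedure approximating one of them at rational points decides membership in a separating set.

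(ii) Problem $\mathrm P_\nu$ has $\rho=1$ if $\nu\notin H_0$, and $\rho>1$ if $\nu\in H_0$. Thus, no algorithm decides, given $\nu$, whether $\rho=1$.

**Proof.** The infimum $\rho$ is attained, by Theorem 3.1. By Lemma 6.1, $\rho\ge1$, with equality exactly when a $\nu$-admissible function exists. In that case, the first three components of any least multiplier form such a function. Both statements now follow from Proposition 5.1 and (A), since $1\notin H_0$. □

**Corollary 6.1.** No least multiplier of Problem $\mathrm P_1$ is semialgebraic, even with arbitrary real coefficients. In particular, none is linear or piecewise linear with finitely many pieces.

**Proof.** Suppose that the graph of a least multiplier is defined by a Boolean combination of polynomial inequalities, and regard their coefficients as parameters. The requirement that this formula define a function in $Y^+$ which satisfies (1) and has norm at most one is a first-order condition on the parameters, with rational coefficients. By (C), it is met by some algebraic parameters. By (C) again, the corresponding least multiplier is computable. This contradicts Theorem 6.1. □

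The last result shows that the lower bound in Theorem 6.1(i) cannot be raised. Its proof ends with the standard way of finding a path in a tree (Ref. 15).

**Proposition 6.1.** Let $B$ be any separating set. Every rational problem has a least multiplier which can be computed by an algorithm that is allowed to test membership in $B$.

**Proof.** By Theorem 3.2(i), $\rho$ can be computed to any accuracy. Consider the functions $s$, defined at rational points, which are subadditive, monotone, and homogeneous for positive rational factors, and which satisfy

$$\|s(z)\|\le\rho\|z\|,\qquad f(x)+s(z)\in G\quad\text{whenever } x\in X,\ g(x)\le z .$$

Every least multiplier restricts to such a function. Conversely, such a function is Lipschitz, so it extends to an element of $Y^+$ of norm at most $\rho$. Letting rational $z$ decrease to $g(x)$, we see that the extension satisfies (1).

Fix an integer $r>\rho$. Each coordinate of $s(z)$ lies in $[-r\|z\|_1,r\|z\|_1]$. Record its position in this interval by binary digits, and interleave all the digits into one sequence. A violation of any of the above conditions can be detected from finitely many digits. For the last condition, this follows from (C), because it confines $s(z)$ to a closed semialgebraic set. Hence, the sequences without violations are the infinite paths of a decidable binary tree, which is infinite by Theorem 3.1.

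At a node with an infinite subtree, consider the program which searches for a child with a finite subtree and outputs its label, 0 or 1. If the number of this program is in $B$, it is not in $H_1$, and child 1 has an infinite subtree. Otherwise, it is not in $H_0$, and child 0 has an infinite subtree. Repeating this step, we compute an infinite path. □

**Remark 6.1.** By Theorem 3.2, the set $X$ in Theorem 6.1 cannot be made polyhedral, and the conclusion does not extend to multipliers whose norm is only close to $\rho$. The choice of norm also matters. If $R^k$ carries the maximum norm, then $s(z)\le\|s\|\,\|z^+\|e$ for every $s\in Y^+$, and so $\rho\|z^+\|e$ is a least multiplier.
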